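# On the critical threshold of block thresholding wavelet estimators with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the threshold constant of a block thresholding wavelet density estimator can be. The coefficients are Kaplan–Meier integrals, the blocks have length $\log n$, and the finest level $R$ satisfies $n^{1-o(1)}\le 2^R\le n$. The density $f$ belongs to $B^s_{p,q}$, $s>1/p$, on an interval strictly inside the range of follow-up. We find the critical constant, above which the usual rate holds, and the exact power of $n$ that is lost below it. If $2^R=o(n/\log n)$, the critical constant is $\lambda\sup f/(1-G)$, where $G$ is the censoring distribution and $\lambda-1-\log\lambda=4s/(2s+1)$. If $2^R\asymp n/\log n$, it solves a variational problem involving the wavelet, because a cluster of observations can carry a block over the threshold. If $2^R\gg n/\log n$, no constant gives a polynomial rate. In the first two regimes, the twofold cross-validation threshold, multiplied by any factor in $(1,2)$, attains the usual rate. Under an additional self-similarity condition and $s\ge1/10$, the cross-validation threshold converges to the critical constant.

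*MSC:* primary 62G07; secondary 62N02, 60F10

*Keywords:* Block thresholding; Censored data; Cross-validation; Density estimation; Large deviations; Threshold constant

## 1. Introduction

A follow-up study usually ends before all lifetimes have been observed. Let $X_1,\dots,X_n$ be i.i.d. nonnegative lifetimes with density $f$, and let $Y_1,\dots,Y_n$ be i.i.d. censoring times with distribution function $G$, independent of the lifetimes. The data are $Z_m=X_m\wedge Y_m$ and $\delta_m=\mathbf 1(X_m\le Y_m)$. Write $H$ for the distribution function of $Z_1$. We estimate $f$ on $[0,T]$, where $H(T)<1$.

Hall, Kerkyacharian and Picard [9] showed for complete data that thresholding wavelet coefficients in blocks can remove the logarithmic loss of term-by-term thresholding. Chicken and Cai [5] did so with blocks of length $\log n$, and Li [11] treated censored data. Li keeps a block when its mean squared coefficient exceeds $C_0/n$, where
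$$C_0=112.5\,A\,[1-H(T)]^{-2}[1-G(T)]^{-2}\big(C_2\|Q\|_2+\sqrt2\,\|Q\|_1C_1^{-1/2}\big)^2. \tag{1.1}$$
Here $A$ bounds $f$, $Q$ dominates the wavelet kernel, and $C_1,C_2$ come from Talagrand's inequality. Since (1.1) cannot be computed, the simulations of [11], which use a regression model, choose the threshold by cross-validation. This leaves two questions. What is the smallest constant that works? Does cross-validation find it?

For Gaussian noise, Cai [3,4] derived from the chi-square tail the constant $\lambda_*=4.50524\ldots$, the root of $\lambda-\log\lambda=3$ above one. Minimal constants are also known for Gaussian model selection [1] and for term-by-term thresholding of densities [17]. For block thresholding of densities we know only of sufficient constants, even without censoring. Twofold cross-validation of wavelet thresholds is due to Nason [15], and it is applied to block rules in [13,16].

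The objective of this paper is to answer both questions. With the finest level used in [11], $2^R\asymp n/\log^2n$, the constant (1.1) can be replaced by $\lambda_*A/[1-G(T)]$, and we find the exact critical value for each density. With the choice $2^R\asymp n/\log n$, used for example in [16], the Gaussian answer can fail. A block of noise may then pass the threshold through many small fluctuations, through one cluster of uncensored observations, or through a combination of the two. We determine the cheapest combination for every wavelet considered. A similar competition between collective deviations and one large summand goes back to Nagaev [14].

Section 2 defines the estimators and the rate functions. Section 3 gives the main results, and Section 4 treats cross-validation. Proofs are in Section 5, and the large deviation estimates are in the Appendix.

## 2. Block thresholding wavelet estimators

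We take $T=1$ and fix $G$ with $G(1)<1$. No continuity of $G$ is assumed. Put
$$g(x)=P(Y_1\ge x),\qquad v=f/g,\qquad v^*=\sup_{0<x<1}v(x).$$
The uncensored observations have subdensity $fg$.

Let $\{\phi_j,\psi_{ij}: i\ge i_0\}$ be the orthonormal basis of $L^2[0,1]$ from [6], built from a bounded, compactly supported wavelet $\psi$ with $r$ vanishing moments. The Haar basis is allowed. Level $i$ contains $2^i$ wavelets, which are $O(2^{i/2})$ and have supports of length $O(2^{-i})$ with bounded overlap. All but a bounded number equal $2^{i/2}\psi(2^ix-j)$, and we call these *interior*. The coefficients of $f$ are $\alpha_j$ and $\beta_{ij}$. The symbol $\|\cdot\|$ denotes the Euclidean or the $L^2[0,1]$ norm.

Let $1\le p,q\le\infty$, $1/p<s<r$ and $0<\eta<1/2$. We consider the class $\mathcal F$ of densities such that
$$\|f\|_{B^s_{p,q}[0,1]}\le M,\qquad \sup_{[0,1]}f\le A,\qquad \eta\le\int_0^1f\le1-\eta .$$
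The last upper bound keeps $H(1)$ away from one, and it can be dropped if $G(1)=0$. The restrictions of these densities to $[0,1]$ form a compact subset of $C[0,1]$. Moreover (see [10]),
$$\Big(\sum_j|\beta_{ij}|^p\Big)^{1/p}\le K2^{-i\sigma},\qquad \sigma=s+\tfrac12-\tfrac1p>\tfrac12, \tag{2.1}$$
for a constant $K$. The rate obtained in [11] is
$$r_n=n^{-\gamma}(\log n)^{(2/p-1)_+/(2s+1)},\qquad \gamma=\frac{2s}{2s+1}.$$

Let $\hat G_n$ be the Kaplan–Meier estimator of $G$, let $\hat g(x)=1-\hat G_n(x-)$, and set
$$\hat\beta_{ij}=\frac1n\sum_{m=1}^n\frac{\delta_m\psi_{ij}(Z_m)}{\hat g(Z_m)}.$$
Define $\hat\alpha_j$ in the same way. Cut each level into consecutive blocks $B$ of $l$ indices, the last possibly shorter. Write $\beta_B$ and $\hat\beta_B$ for the coefficient vectors of a block. Its *window* is the smallest interval containing the supports of its wavelets. The estimator of [11] with threshold constant $C$ is
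$$\hat f_C=\sum_j\hat\alpha_j\phi_j+\sum_{i=i_0}^R\sum_B\mathbf 1\big(\|\hat\beta_B\|^2>Cl/n\big)\sum_{j\in B}\hat\beta_{ij}\psi_{ij}.$$
We assume throughout that
$$l/\log n\to1,\qquad n^{1-o(1)}\le2^R\le n .$$
Except in part 1 of Theorem 4.1, we also assume, along the sample sizes considered, that
$$\frac{n}{2^R\log n}\to c\in[0,\infty]. \tag{2.2}$$
In [11], $c=\infty$.

The chi-square rate function is
$$I(\lambda)=\tfrac12(\lambda-1-\log\lambda)\quad(\lambda>1),\qquad I(\lambda)=0\quad(\lambda\le1).$$
To describe clusters, let $\Phi(x)=e^x-1-x$. For a finitely supported sequence $u$, let $w_u=\sum_ju_j\psi(\cdot-j)$. Define
$$\Pi(y)=\inf_{\|u\|=1}\ \sup_{t\ge0}\Big\{t\sqrt y-\int_{\mathbb R}\Phi(tw_u)\Big\},\qquad y\ge0.$$
Put $\Pi_\mu(y)=\mu\Pi(y/\mu)$ for $0<\mu<\infty$, and $\Pi_\infty(y)=y/2$. Finally, let
$$I_\mu(\lambda)=\min_{y\ge0}\{I(\lambda-y)+\Pi_\mu(y)\}, \tag{2.3}$$
$$J_f(C)=\inf_{0<x<1,\ f(x)>0}I_{cf(x)g(x)}\big(C/v(x)\big). \tag{2.4}$$
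Since $I'<1/2$, we have $I_\infty=I$. When $c=0$ we set $J_f\equiv0$.

**Remark 2.1.** For the Haar wavelet, $\int\Phi(tw_u)=\sum_j(\cosh tu_j-1)\le\cosh t-1$ when $\|u\|=1$, with equality at a coordinate vector. Hence
$$\Pi(y)=\sqrt y\,\operatorname{arsinh}\sqrt y-\sqrt{1+y}+1 .$$

## 3. Main results

The first theorem identifies the risk caused by keeping blocks of noise.

**Theorem 3.1.** *Let $f\in\mathcal F$, $C>0$ and $\varepsilon>0$.*

1. *If $c>0$, then $E\|\hat f_C-f\|^2=O\big(r_n+n^{-J_f(C)+\varepsilon}\big)$.*
2. *If $J_f(C)<1$, then with probability $1-O(n^{-3})$,*
$$\inf_{0\le C'\le C}\|\hat f_{C'}-f\|^2\ge n^{-J_f(C)-\varepsilon}.$$

*Both statements, with the same exponent $J_f$, hold when the density that is sampled and estimated is $f_n\in\mathcal F$ and $f_n\to f$ uniformly on $[0,1]$.*

For $0<\mu\le\infty$, let $\lambda_\gamma(\mu)$ be the unique solution of $I_\mu(\lambda)=\gamma$, and write $\lambda_\gamma=\lambda_\gamma(\infty)$. For $c>0$, define the *critical constant*
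$$C^*(f)=\sup_{0<x<1,\ f(x)>0}\ v(x)\,\lambda_\gamma\big(cf(x)g(x)\big).$$
Let $D^2=\sup_t\sum_j\psi(t-j)^2$.

**Theorem 3.2.**

1. *Let $c>0$. If $C>C^*(f)$ for every $f\in\mathcal F$, then $\sup_{f\in\mathcal F}E\|\hat f_C-f\|^2=O(r_n)$. If $0<C<C^*(f)$ for some $f\in\mathcal F$, then $J_f(C)<\gamma$ and*
$$E\|\hat f_C-f\|^2=n^{-J_f(C)+o(1)}.$$
2. *If $c=\infty$, then $J_f(C)=I(C/v^*)$ and $C^*(f)=\lambda_\gamma v^*$.*
3. *For $\mu\ge D^2(\lambda_\gamma-1)^3/9$ we have exactly $\lambda_\gamma(\mu)=\lambda_\gamma$. As $\mu\to0$,*
$$\lambda_\gamma(\mu)\asymp\frac1{\mu\log^2(1/\mu)}.$$
4. *If $c=0$, then $E\|\hat f_C-f\|^2\ge n^{-o(1)}$ for every $C>0$ and every $f\in\mathcal F$.*

**Remark 3.1.** Since $\gamma<1=I(\lambda_*)$, part 2 shows that $C=\lambda_*A/[1-G(1)]$ works for all $s,p,q$ considered when $c=\infty$. Neither the wavelet nor $H(1)$ enters this constant, and the censoring enters to the first power only.

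**Remark 3.2.** When $c$ is finite, the variance $v$ no longer determines the answer. The density $fg$ of the uncensored observations matters as well. Consider a point where $f$ is fixed and $g$ is small. The constant required there is of order $g^{-1}$ if $c=\infty$, but of order $g^{-2}/\log^2(1/g)$ if $0<c<\infty$. By part 4, running the wavelet transform up to $2^R\asymp n$ destroys every polynomial rate, however large the fixed constant is.

**Remark 3.3.** The exponent $I$ for $c=\infty$ is the one behind Cai's Gaussian constant. The cases $c<\infty$ have no Gaussian counterpart. We make no claim about the rate at $C=C^*(f)$ itself.

## 4. Threshold selection by cross-validation

Let $n$ be even, and split the sample into two halves of size $n'=n/2$. Compute $\hat f_C^{(1)}$ and $\hat f_C^{(2)}$ from the halves, using the same blocks, the threshold $Cl/n'$ and the finest level $R-1$. The limit $c$ is unchanged. Let $\hat C$ be the smallest minimizer over $C\ge0$ of
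$$CV(C)=\|\hat f_C^{(1)}-\hat f_0^{(2)}\|^2+\|\hat f_C^{(2)}-\hat f_0^{(1)}\|^2 .$$
This is the density analogue of the criterion in [15]. The estimator is then recomputed from the whole sample.

Let $v_B$ be the value of $v$ at the midpoint of the window of $B$. We call $f$ *self-similar* if, whenever $C^*(f)<a<b$,
$$\liminf_{n\to\infty}\frac{l}{nr_n}\,\#\Big\{B\text{ below level }R:\ a<\frac{n'}{l}\|\beta_B\|^2+v_B<b\Big\}>0. \tag{4.1}$$

**Theorem 4.1.** *Suppose that $\liminf n/(2^R\log n)>0$, and fix $1<\kappa<2$.*

1. *We have $\sup_{f\in\mathcal F}E\|\hat f_{\kappa\hat C}-f\|^2=O(r_n)$.*
2. *If (2.2) holds, $f\in\mathcal F$ and $C<C^*(f)$, then $P(\hat C\le C)=O(n^{-3})$.*
3. *If also $s\ge1/10$ and $f$ is self-similar, then $\hat C\to C^*(f)$ in probability.*

The estimator in part 1 uses none of $A,M,\eta,s,p,q,G$. We do not know whether $\kappa=1$ is allowed.

**Remark 4.1.** Condition (4.1) is not vacuous. Let $p=q=\infty$, let $G$ be continuous, and let the wavelets have more than $s$ continuous derivatives. Take $\beta_{ij}=\epsilon2^{-i(s+1/2)}j2^{-i}$ for $1\le j\le2^i$ and a small $\epsilon>0$. Choose the level at which $t=\epsilon^2n'2^{-i(2s+1)}$ lies in $[b,2^{2s+1}b)$. Near $x$, the quantity in (4.1) is $tx^2+v(x)+o(1)$. These functions are equicontinuous and run from below $a$ to at least $b$. Hence a positive proportion of the blocks at this level are counted, and there are $\asymp nr_n/l$ of them.

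## 5. Proofs

Below, $K$ is a constant whose value may vary. Define $\bar\beta_{ij}$ like $\hat\beta_{ij}$, with $g$ in place of $\hat g$, and put $z_B=\bar\beta_B-\beta_B$. This is a centered average of i.i.d. vectors. We first record the properties of the rate functions.

**Lemma 5.1.** *Let $h(x)=(1+x)\log(1+x)-x$.*

(a) *$\Pi$ is nondecreasing and subadditive, and $\Pi(ty)\ge\sqrt t\,\Pi(y)$ for $t\ge1$. Also*
$$D^{-2}h(D\sqrt y)\le\Pi(y)\le\min\{y/2,\ K\sqrt y\log(2+y)\}.$$

(b) *$I_\mu(\lambda)$ is jointly continuous for $0<\mu<\infty$, and is positive exactly when $\lambda>1$. Moreover, $I_\mu\le I_{2\mu}\le I$, and $I_\mu(t\lambda)\ge\sqrt t\,I_\mu(\lambda)$ for $t\ge1$.*

(c) *Let $c>0$. Then $I_{cab}(Cb/a)\to\infty$ as $a\to0$, uniformly for $g(1)\le b\le1$ and $C$ bounded away from zero. The function $J_f$ is continuous, vanishes on $(0,v^*]$, and increases strictly to infinity thereafter. Finally, $J_f(C^*(f))=\gamma$.*

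**Proof.** For fixed $u$, the supremum defining $\Pi$ is a convex nondecreasing function of $\sqrt y$ that vanishes at zero. This gives monotonicity and the scaling inequality.

For subadditivity, translate unit sequences $u_1,u_2$ so that $w_{u_1}$ and $w_{u_2}$ have disjoint supports. For $u=(\sqrt{y_1}u_1+\sqrt{y_2}u_2)/\sqrt{y_1+y_2}$, the expression to be maximized splits into the corresponding expressions for $(u_1,y_1)$ and $(u_2,y_2)$.

If $\|u\|=1$, then $|w_u|\le D$ and $\int w_u^2=1$. Since $\Phi(x)/x^2$ is increasing, $\int\Phi(tw_u)\le D^{-2}\Phi(Dt)$, which gives the lower bound.

For the upper bounds, take $w_u=\psi$. A Taylor expansion gives $\Pi(y)\le y/2+o(y)$ as $y\to0$, and $\Pi(y)\le k\Pi(y/k)$ then gives $\Pi(y)\le y/2$. As $\int\psi=0$, there is $\psi_0>0$ such that $E_0=\{\psi\ge\psi_0\}$ has positive measure. The inequality $\int\Phi(t\psi)\ge|E_0|\Phi(t\psi_0)$ gives the remaining bound.

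By (a), $\Pi$ is Lipschitz, positive on $(0,\infty)$, and satisfies $\Pi_\mu\le\Pi_{2\mu}$. Convexity gives $I(t\lambda)\ge tI(\lambda)$ for $t\ge1$. Part (b) follows.

For (c), note that
$$\min\{I(\lambda/2),\Pi_\mu(\lambda/2)\}\le I_\mu(\lambda)\le\Pi_\mu(\lambda). \tag{5.1}$$
With $\mu=cab$ and $\lambda=Cb/a$, the left side is at least a positive multiple of $\log(1/a)$ for small $a$, by (a). Thus, locally uniformly in $C$, the infimum in (2.4) can be restricted to a set where $f$ is bounded away from zero. Compactness and (b) now give the stated shape of $J_f$. By the definition of $C^*(f)$, we have $J_f(C)\ge\gamma$ exactly when $C\ge C^*(f)$. □

**Lemma 5.2.** *There is an event $\Omega_n$, with $P(\Omega_n^c)=O(n^{-3})$ uniformly over $\mathcal F$, on which*
$$|\hat\beta_{ij}-\bar\beta_{ij}|\le K(l/n)^{1/2}\big(2^{-i/2}+2^{i/2}l/n\big)\qquad(i\le R). \tag{5.2}$$
*If $c>0$, there is a constant $K_1$ such that on $\Omega_n$, for every block,*
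$$\|z_B\|^2\le K_1l/n,\qquad\|\hat\beta_B-\beta_B\|^2\le K_1l/n. \tag{5.3}$$
*The $\hat\alpha_j$ satisfy the same bounds as one more block at level $i_0$. For every sample and every $C$, $\|\hat f_C-f\|^2\le Kn$.*

**Proof.** Let $F$ be the distribution function of $X_1$. The inequality of Bitouzé, Laurent and Massart [2], with lifetimes and censoring times interchanged, states that
$$P\big(\sqrt n\,\|(1-F)(\hat G_n-G)\|_\infty>t\big)\le2.5\,e^{-2t^2+K_0t}$$
for an absolute constant $K_0$. Hence $\sup_{[0,1]}|1/\hat g-1/g|\le K(l/n)^{1/2}$ with probability $1-O(n^{-3})$. By Bernstein's inequality, with the same probability, every wavelet support at every level $i\le R$ contains at most $K(n2^{-i}+l)$ uncensored observations. This proves (5.2).

If $c>0$, then $2^i\le Kn/l$. For a unit vector $u$, the summands of $\langle u,z_B\rangle$ have bounded variance and are bounded by $K2^{i/2}$. Apply Bernstein's inequality on a $\frac12$-net of the unit sphere with at most $5^l$ points, and take a union bound over blocks. This gives the first part of (5.3). By (5.2),
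$$\|\hat\beta_B-\bar\beta_B\|^2\le K\min(l,2^i)\,2^{-i}\,l/n, \tag{5.4}$$
which gives the second part.

The Kaplan–Meier weights sum to at most one, so $\sum_j\hat\beta_{ij}^2\le K2^i$. The last assertion follows. □

Call a block *regular* if it consists of $l$ interior wavelets, its level satisfies $2^i\ge l^2$, and $g$ varies by at most $1/l$ on its window. Since $g$ is monotone, only $O(l^2)$ blocks up to level $R$ are irregular. Let $N(C)$ be the number of regular blocks with $\|z_B\|^2\ge Cl/n$.

**Lemma 5.3.** *Let $c>0$ and $0<C'<C_-\le C_+$. On $\Omega_n$, for large $n$,*
$$\sup_{C_-\le C\le C_+}\|\hat f_C-f\|^2\le K\{r_n+(l/n)N(C')\}.$$

**Proof.** We first claim that
$$\sum_B\min(\|\beta_B\|^2,l/n)+\sum_{i\ge R}\sum_j\beta_{ij}^2\le Kr_n. \tag{5.5}$$
Level $i$ contributes at most $(2^i+l)/n$ to the first sum. By (2.1), it also contributes at most $K2^{-2is}$ if $p\ge2$, and at most $K(l/n)^{1-p/2}2^{-ip\sigma}$ if $p<2$. Summing the smaller of the two bounds gives $O(r_n)$. The second sum is $O(2^{-2R\min(s,\sigma)})=o(r_n)$.

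By (5.3), each block contributes at most $Kl/n$ to the loss, whether it is kept or not. The irregular blocks and the $\hat\alpha_j$ therefore contribute $O(l^3/n)$.

Fix $0<\epsilon<\sqrt{C_-}-\sqrt{C'}$. Blocks with $\|\beta_B\|^2>\epsilon^2l/n$ contribute $O(r_n)$, by (5.5). A remaining regular block contributes $\|\beta_B\|^2$ if it is discarded, and (5.5) covers this too. If it is kept, then by (5.4) it is counted in $N(C')$. □

**Lemma 5.4.** *Let $c>0$, and let the density be $f_n\in\mathcal F$, with $f_n\to f$ uniformly. Then $(l/n)EN(C)\le n^{-J_f(C)+o(1)}$.*

**Proof.** There are at most $2n/l$ regular blocks. It suffices to show, for any sequence of them, that
$$P(\|z_B\|^2\ge Cl/n)\le n^{-J_f(C)+o(1)}.$$
Their windows have length $O(1/l)$. Passing to a subsequence, we may suppose that $f_n\to a$ and $g\to b$ uniformly on the windows. We may also suppose that $n2^{-i}/l\to c'$, where $c'=\infty$ or $c'=2^kc$ for an integer $k\ge0$.

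If $a>0$, Lemma A.1(i) gives the exponent
$$I_{c'ab}(Cb/a)\ge I_{cab}(Cb/a)\ge J_f(C),$$
by Lemma 5.1(b). If $a=0$, apply Lemma A.1(i) with an arbitrarily small positive $a$, and use Lemma 5.1(c). □

**Proof of Theorem 3.1.** Part 1 follows from Lemmas 5.2–5.4, with $C'<C$ so close to $C$ that $J_f(C')>J_f(C)-\varepsilon/2$.

For part 2, we may assume $J_f(C)+\varepsilon<1$. Choose $C''>C$ and a continuity point $x\in(0,1)$ of $g$ with $f(x)>0$. If $c>0$, choose them so that
$$I_{cf(x)g(x)}\big(C''/v(x)\big)<J_f(C)+\varepsilon/2 .$$
This is possible because $g$ is left continuous and has only countably many jumps.

Take every second block at level $R$ among those within distance $1/l$ of $x$. There are $n^{1-o(1)}$ of them, and their windows are disjoint. By (2.1), $\|\beta_B\|^2=o(l/n)$ for each. Call such a block *noisy* if $\|z_B\|^2\ge C''l/n$.

Temporarily let the sample size be Poisson with mean $n$, keeping the normalization $1/n$ in $\bar\beta_{ij}$. The blocks are then noisy independently of one another. We claim that each is noisy with probability at least $n^{-J_f(C)-\varepsilon/2-o(1)}$. For $c>0$, this is Lemma A.1(ii).

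For $c=0$, put $\nu=n2^{-R}$, so that $1\le\nu=o(l)$, and let $k=\lceil K_2\sqrt{\nu l}\,\rceil$. Take one wavelet in the block. Require its support to contain exactly $k$ uncensored observations, all in the set where $\psi_{Rj}\ge2^{R/2}\psi_0$. Then $n\bar\beta_{Rj}^2\ge K_2^2\psi_0^2l$, so the block is noisy if $K_2$ is large. The probability of this event is at least
$$e^{-K\nu}\frac{(\nu/K)^k}{k!}\ge\exp\big\{-O\big(\nu+\sqrt{\nu l}\log(l/\nu)\big)\big\}=e^{-o(l)}.$$
This proves the claim.

By the Chernoff bound, at least $n^{1-J_f(C)-2\varepsilon/3}$ blocks are noisy, except with probability $\exp(-n^\rho)$ for some $\rho>0$. Conditioning the sample size to equal $n$ multiplies this probability by $O(\sqrt n)$.

On $\Omega_n$, (5.2) gives $\|\hat\beta_B-\bar\beta_B\|^2=o(l/n)$ at level $R$. Each noisy block is therefore kept by every $\hat f_{C'}$ with $C'\le C$, and contributes at least $Cl/n$ to the loss. □

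**Proof of Theorem 3.2.** If the uniform bound in part 1 failed, there would be densities $f_n\in\mathcal F$ along which the ratio of the risk to $r_n$ tends to infinity. A subsequence converges uniformly to some $f\in\mathcal F$, and $J_f(C)>\gamma$. This contradicts Theorem 3.1. The rest of part 1, and parts 2 and 4, follow directly from Theorem 3.1 and Lemma 5.1.

For part 3, let $\lambda>1$, $\mu\ge D^2(\lambda-1)^3/9$ and $0\le y\le\lambda-1$. Since $h(x)\ge x^2/(2+2x/3)$,
$$\Pi_\mu(y)\ge\frac{y}{2+\frac23D\sqrt{y/\mu}}\ge\frac{y(\lambda-1)}{2\lambda}=yI'(\lambda)\ge I(\lambda)-I(\lambda-y).$$
Values $y>\lambda-1$ cannot improve the minimum in (2.3). Hence $I_\mu(\lambda)=I(\lambda)$, and we take $\lambda=\lambda_\gamma$.

Finally, Lemma 5.1(a) gives $\Pi_\mu(\lambda)\asymp\sqrt{\lambda\mu}\log(\lambda/\mu)$ as $\lambda/\mu\to\infty$. Substituting $\lambda=t/\{\mu\log^2(1/\mu)\}$ in (5.1), with $t$ small or large, gives the asserted order. □

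**Proof of Theorem 4.1.** By the subsequence argument just used, we may assume that (2.2) holds with $c>0$ and that the density is $f_n\to f$. Write $C^*=C^*(f)$. We work on the intersection of the events $\Omega_n$ for the whole sample and both halves. Put
$$L(C)=\sum_{k=1}^2\|\hat f^{(k)}_C-f_n\|^2 .$$

*Step 1: comparison of $CV$ with $L$.* This is the usual hold-out argument; see [12]. Let $e_k(C)$ be $\hat f_C^{(k)}$ minus the projection of $f_n$ on the levels below $R$. Up to a term free of $C$,
$$CV(C)-L(C)=-2\sum_k\langle e_k(C),e_{3-k}(0)\rangle .$$
By (5.2), replacing $\hat g$ by $g$ changes $e_{3-k}(0)$ by at most $Kl/\sqrt n$ in norm.

Given half $k$, the function $e_k(C)$ takes at most $n$ values, and each satisfies $\|e_k\|_\infty\le K2^{R/2}\|e_k\|$. Apply Bernstein's inequality to the other half. With probability $1-O(n^{-3})$, all the inner products are at most $Kl\|e_k(C)\|/\sqrt n$ in absolute value. Hence, for all $C$,
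$$L(\hat C)\le L(C)+Kln^{-1/2}\{L(\hat C)^{1/2}+L(C)^{1/2}\}. \tag{5.6}$$
For a sufficiently large constant $C$, Lemma 5.3 and (5.3) give $L(C)\le Kr_n$. Since $l^2/n=o(r_n)$, it follows that
$$L(\hat C)\le Kr_n. \tag{5.7}$$

*Step 2: part 2.* If $C<C^*$, then $J_f(C)<\gamma$. By Theorem 3.1, applied to a half sample, $\inf_{C'\le C}L(C')$ exceeds $r_n$ by a power of $n$ with probability $1-O(n^{-3})$. Together with (5.7), this proves part 2.

*Step 3: part 1.* Choose $C<C^*<C'<\kappa C$ and a large constant $C_+$. By Step 2, we may assume $\hat C>C$. If $\hat C\le C_+$, Lemmas 5.3 and 5.4 give the required bound, since $J_f(C')>\gamma$.

Suppose instead that $\hat C>C_+$. By (5.3), every block kept by $\hat f_{\kappa\hat C}$ has $\|\beta_B\|^2\ge l/n$. These blocks contribute $O(r_n)$, by (5.5). A discarded block below level $R$ satisfies
$$\|\hat\beta_B^{(1)}\|\le\big(\sqrt{\kappa\hat C}+3\sqrt{K_1}\big)\sqrt{l/n}\le\sqrt{\hat Cl/n'},$$
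because $\kappa<2$ and $C_+$ is large. It is therefore also discarded by $\hat f^{(1)}_{\hat C}$, so these blocks contribute at most $L(\hat C)\le Kr_n$. The remaining terms are covered by (5.3) and (5.5). The excluded events contribute $O(n^{-2})$ to the risk.

*Step 4: part 3.* For $s\ge1/10$ we have $\gamma\ge1/6>I(2)$, so $C^*\ge\lambda_\gamma v^*>2v^*$. Fix $C^*<C_1<a<b<C_2$. For either half sample, put
$$t_B=\frac{n'}l\|\beta_B\|^2,\qquad\hat t_B=\frac{n'}l\|\hat\beta_B\|^2,\qquad\zeta_B=\frac{n'}l\|\hat\beta_B-\beta_B\|^2 .$$
Raising the threshold past $\hat t_B$ changes the loss by $(t_B-\zeta_B)l/n'$.

For a regular block, let $\xi$ be one centered summand of $z_B$, with covariance matrix $\Sigma$. Then $\Sigma$ has bounded operator norm, $\operatorname{tr}\Sigma=l\{v_B+o(1)\}$, and $E\|\xi\|^4\le Kl2^i$. Hence
$$\operatorname{Var}(n'\|z_B\|^2)\le2\operatorname{tr}\Sigma^2+E\|\xi\|^4/n'=O(l).$$
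Also $\operatorname{Var}(n'\langle\beta_B,z_B\rangle/l)=O(t_B/l)$. With (5.4), this shows that for each $\epsilon'>0$,
$$|\zeta_B-v_B|\le\epsilon',\qquad|\hat t_B-t_B-v_B|\le\epsilon'(1+t_B) \tag{5.8}$$
with probability tending to one, uniformly over regular blocks.

Take $\epsilon>0$ small. By Lemma 5.4, only $o_P(nr_n/l)$ blocks are irregular or have both $t_B\le\epsilon$ and $\hat t_B>C_1$. By (5.5), only $O(nr_n/l)$ blocks have $t_B>\epsilon$, and only $o_P(nr_n/l)$ of those violate (5.8). All these exceptional blocks satisfy $t_B-\zeta_B\ge-K_1$.

If $\epsilon'$ is small, every other block with $\hat t_B>C_1$ satisfies
$$t_B-\zeta_B\ge(C_1-2v^*)/2>0 .$$
Moreover, every nonexceptional block counted in (4.1) has $C_1<\hat t_B<C_2$. Thus, for some $\rho>0$,
$$\inf_{C\ge C_2}L(C)-L(C_1)\ge\rho r_n-o_P(r_n).$$
On the other hand, $L(C_1)=O_P(r_n)$ by Theorem 3.1, so (5.6) and (5.7) give $L(\hat C)\le L(C_1)+o_P(r_n)$. Hence $P(\hat C\ge C_2)\to0$. Since $C_2>C^*$ is arbitrary, this and part 2 complete the proof. □

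## Appendix

We use the following form of the Gärtner–Ellis theorem [8, Theorem 2.3.6]. Suppose that $l^{-1}\log Ee^{ltW_n}$ converges to a function that is finite and differentiable on $\mathbb R$, with Legendre transform $\Lambda^*$. Then, for every open set $O$,
$$\liminf l^{-1}\log P(W_n\in O)\ge-\inf_O\Lambda^* .$$
The Gaussian averaging in the upper bound below is the method of mixtures; see [7].

**Lemma A.1.** *Consider a sequence of blocks $B$ of $l$ interior wavelets, at levels $i$ with $n2^{-i}/l\to c'\in(0,\infty]$. Let $a,b,C>0$, and suppose that $g\to b$ uniformly on the windows. Put $\mu=c'ab$ and $\lambda=Cb/a$.*

(i) *If $f_n\le a+o(1)$ uniformly on the windows, then*
$$P(\|z_B\|^2\ge Cl/n)\le\exp\{-lI_\mu(\lambda)+o(l)\}.$$

(ii) *If $f_n\to a$ uniformly on the windows and the sample size is Poisson with mean $n$, then*
$$P(\|z_B\|^2\ge Cl/n)\ge\exp\{-lI_\mu(\lambda)-o(l)\}.$$

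**Proof.** Put $S=\{nb/(al)\}^{1/2}z_B$, so that the event is $\|S\|^2\ge\lambda$. Let $\mu_n=n2^{-i}ab/l$, and define
$$\Lambda(u)=\mu\int\Phi(w_u/\sqrt\mu),$$
interpreted as $\|u\|^2/2$ when $\mu=\infty$. Then
$$\Pi_\mu(y)=\inf_{\|u\|=1}\sup_{t\ge0}\{t\sqrt y-\Lambda(tu)\}.$$

The variable $l\langle u,S\rangle$ is the centered sum of
$$U_m=\delta_m\,\mu_n^{-1/2}\,w_u(2^iZ_m)\,b/g(Z_m).$$
Its log moment generating function at one is at most $nE\Phi(U_1)$, with equality for a Poisson sample size. Now $\Phi(x)/x^2$ is continuous and positive, and the uncensored subdensity is $f_ng$. Hence, uniformly for bounded $\|u\|$,
$$\log Ee^{l\langle u,S\rangle}\le(1+o(1))\,l\Lambda(u). \tag{A.1}$$
Under the assumptions of (ii), (A.1) is an equality.

*Proof of (i).* We may assume $\lambda>1$. By (A.1) and a $\frac12$-net of the sphere, there is a constant $\rho_0$ with $P(\|S\|>\rho_0)\le e^{-lI_\mu(\lambda)}$ for large $n$. Fix $\tau>0$, put $t_0=I_\mu(\lambda)/\tau$, and let $0<\epsilon\le\tau$.

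When $\|S\|\le\rho_0$, the set $V=\{j:|S_j|>\epsilon\}$ has at most $\rho_0^2/\epsilon^2$ elements. There are $e^{o(l)}$ such sets. For each of them, cover the ball of radius $\rho_0$ in $\mathbb R^V$ by a bounded number of $\epsilon$-balls. It follows that $\{\lambda\le\|S\|^2\le\rho_0^2\}$ is covered by $e^{o(l)}$ events of the form
$$\mathcal E=\{\|S\|\le\rho_0,\ \|S_V-x\|\le\epsilon,\ \|S_{V^c}\|_\infty\le\epsilon,\ \|S_{V^c}\|^2\ge y_1\}.$$
Here $x\in\mathbb R^V$, $\rho=\|x\|\le\rho_0$ and $y_1=(\lambda-(\rho+\epsilon)^2)_+$. Put $u=x/\rho$, or $u=0$ if $x=0$.

There is $t\in[0,t_0]$ such that
$$t(\rho-\epsilon)-\Lambda(tu)\ge\min\big\{I_\mu(\lambda),\ \Pi_\mu\big((\rho-2\tau)_+^2\big)\big\}. \tag{A.2}$$
Indeed, take $t=0$ if $\rho\le2\tau$. Otherwise consider the concave function $t(\rho-2\tau)-\Lambda(tu)$. If it attains its maximum in $[0,t_0]$, use the maximizer. If not, it is nonnegative at $t_0$, and the left side of (A.2) at $t_0$ is at least $t_0\tau$.

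Let $\theta=1-1/\max(y_1,1)$. Independently of the data, let $\xi$ be centered Gaussian on $\mathbb R^{V^c}$, with covariance $\theta/l$ times the identity. Put
$$\mathcal A=\{\|\xi\|_\infty\le2\epsilon,\ \|\xi\|\le\rho_0+2\}.$$
Tilting the law of $\xi$ by $e^{l\langle\xi,S\rangle}$ moves its mean to $\theta S_{V^c}$. On $\mathcal E$, the tilted probability of $\mathcal A$ tends to one uniformly. Therefore, on $\mathcal E$ and for large $n$,
$$E_\xi\big[e^{l\langle tu+\xi,S\rangle};\mathcal A\big]\ge\tfrac12\exp\{lt(\rho-\epsilon)+l\theta y_1/2\}. \tag{A.3}$$

For bounded real numbers $x_1,x_2$,
$$\Phi(x_1+x_2)=\Phi(x_1)+x_1x_2+\tfrac12x_2^2+O\big(|x_2|(x_1^2+x_2^2)\big).$$
The functions $w_u$ and $w_\xi$ are orthogonal, and $\|w_\xi\|_\infty\le K\epsilon$ on $\mathcal A$. Hence, on $\mathcal A$,
$$\Lambda(tu+\xi)\le\Lambda(tu)+\tfrac12\|\xi\|^2+O(\epsilon).$$
The implied constant depends only on $t_0,\rho_0,\mu$ and $\psi$.

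Take expectations over the data in (A.3). Use (A.1) and $E_\xi e^{l\|\xi\|^2/2}\le(1-\theta)^{-l/2}$. Since $\{\theta y_1+\log(1-\theta)\}/2=I(y_1)$, we obtain
$$l^{-1}\log P(\mathcal E)\le-\{t(\rho-\epsilon)-\Lambda(tu)\}-I(y_1)+O(\epsilon)+o(1),$$
uniformly over the events $\mathcal E$. Insert (A.2) and sum over these events. Then let $n\to\infty$, $\epsilon\to0$ and $\tau\to0$, in that order. The continuity of $I$ and $\Pi_\mu$, together with (2.3), gives (i).

*Proof of (ii).* Let $y$ attain the minimum in (2.3), and fix $y_1>\max(\lambda-y,1)$ and $\tau>0$. Choose a finitely supported unit sequence $u$ with
$$\sup_{t\ge0}\{t\sqrt y-\Lambda(tu)\}\le\Pi_\mu(y)+\tau,$$
and translate it to the left end of the block. Choose $\epsilon>0$ with $(\sqrt y-\epsilon)_+^2+y_1\ge\lambda$. By equality in (A.1) and the Gärtner–Ellis theorem,
$$\liminf l^{-1}\log P\big(\langle u,S\rangle>\sqrt y-\epsilon\big)\ge-\Pi_\mu(y)-\tau. \tag{A.4}$$

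Let $d$ be an integer exceeding the length of the support of $\psi$. In the rest of the block, form groups of $k$ consecutive indices, separated from each other and from the support of $u$ by gaps of $d$ indices. There are $(1+o(1))l/(k+d)$ groups. Let $W_1,W_2,\dots$ be the sums of $lS_j^2$ over the groups.

These variables depend on the Poisson process in disjoint intervals, so they are independent of each other and of $\langle u,S\rangle$. Equality in (A.1), applied to vectors of norm $O(l^{-1/2})$, shows that they converge in law to $\chi^2_k$, uniformly over the groups.

Apply the Gärtner–Ellis theorem to the average of the $W_j\wedge M_0$, and then let $M_0\to\infty$. At a point $x>k$, the Legendre transform for $\chi_k^2\wedge M_0$ decreases to $kI(x/k)$, the one for $\chi^2_k$. This follows from monotone convergence, since for $M_0>x$ the supremum can be restricted to a fixed compact interval. Hence
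$$\liminf l^{-1}\log P\Big(\sum_jW_j\ge y_1l\Big)\ge-\frac k{k+d}\,I\Big(\frac{y_1(k+d)}k\Big). \tag{A.5}$$

The events in (A.4) and (A.5) are independent, and together they imply $\|S\|^2\ge\lambda$. Letting $k\to\infty$, $\tau\to0$ and $y_1\downarrow\max(\lambda-y,1)$ proves (ii). □
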